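\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Mult}{Mult}
\newcommand{\SE}{\widehat{\mathrm{SE}}{}^2}
\newcommand{\mS}{\mathcal S}
\newcommand{\mB}{\mathcal B}
\newcommand{\mT}{\mathcal T}

\begin{document}

\begin{center}
{\bf\Large Exact, Nearly Uncorrelated Bootstrap Resamples\\[4pt] of Sums in Near-Linear Time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The bag of little bootstraps (BLB) spends order $nB$ operations on $B$ resamples of a subset of size $n$. Existing rules for its hyperparameters take this cost as given. We show that it is avoidable for statistics computed from sums, provided that $n\ge N^\gamma$, where $N$ is the whole sample size and $\gamma>1/2$. We construct $B$ resamples, each exactly multinomial, whose sums take expected time $O\{(n+B/\varepsilon)\log(n+B/\varepsilon)\}$ in total. Any two of them have maximal correlation at most $\varepsilon/B$. Hence every bootstrap average with finite variance keeps its bias, and keeps its mean squared error within a factor $1\pm\varepsilon$. No smoothness is needed, and the traditional bootstrap is covered too. We also prove a matching lower bound for the squared standard error of a mean with finite kurtosis above one. It allows arbitrary dependence among exact resamples generated independently of the data. It applies to programs that add, subtract, and multiply observations by integers of about the size of the resampling frequencies. In this model, for any budget $C_{\max}$ large enough to process one subset by our method, the best relative mean squared error has order $(\beta_1\log N+\beta_2)/C_{\max}+1/N$. Here $\beta_1$ and $\beta_2$ are the unit costs of arithmetic and of reading. The optimally tuned BLB has $n$ in place of $\log N$.
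\end{abstract}

\section{INTRODUCTION}

The bootstrap (Efron, 1979) delivers standard errors for statistics whose variance formulas are unknown or inconvenient. Its price is repeated computation. With $N$ observations and $B$ resamples, the traditional bootstrap (TB) uses order $NB$ operations even for a sample mean. Its Monte Carlo error becomes as small as its statistical error only when $B$ has order $N$. For massive data, the resulting cost of order $N^2$ is prohibitive.

Subsampling bootstraps reduce the cost by making each resample smaller. Examples are the $m$-out-of-$n$ bootstrap (Bickel et al., 1997), the bag of little bootstraps (BLB; Kleiner et al., 2014), and the subsampled double bootstrap (Sengupta et al., 2016). BLB reads $R$ subsets of size $n$. It attaches $B$ multinomial frequency vectors to each subset and evaluates the statistic in weighted form.

The choice of $(n,B,R)$ was studied by Ma and Wang (2020), and further by Ma, Leng and Wang (2024). They model the running time as $\beta_1nBR+\beta_2nR$, where the first term is arithmetic and the second is reading from disk. They then minimize the mean squared error (MSE) of the estimated squared standard error (SE) under a budget $C_{\max}$. For the sample mean and a given $n$, their optimized relative MSE has order
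\begin{equation}\label{eq:old}
\frac{\beta_1n+\beta_2}{C_{\max}}+\frac1{n^2}+\frac1N .
\end{equation}
Thus the full-sample accuracy $1/N$ requires $n\gtrsim N^{1/2}$ and at least order $N^{3/2}$ operations.

In this work, we ask how far \eqref{eq:old} can be improved without changing the estimator or the distribution of any single resample. The starting point is that an MSE involves the resamples only two at a time. Their mutual independence is therefore not needed. It turns out to be the source of the factor $n$. For $n\ge N^\gamma$ with $\gamma>1/2$, we obtain three results.

First, we construct exactly multinomial resamples that are nearly independent in pairs, and whose sums can be computed together in near-linear expected time. They reproduce the MSE of every bootstrap average with finite variance, up to a factor as close to one as desired. For example, $n$ resamples cost $O(n\log n)$ in total, and $n/\log^2n$ resamples cost $O(n)$.

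Second, we prove a lower bound for the SE of a mean with finite kurtosis above one. Consider programs that add, subtract, and multiply observations by integers of about the size of the frequencies. For such programs, the factor $n$ in \eqref{eq:old} can be lowered to $\log N$ once the budget covers one subset. No data-independent coupling of the resamples gives a smaller order. If arbitrary real multipliers are allowed, at most the factor $\log N$ remains to be gained.

Third, we show that dependence is necessary for the gain. With polynomially many mutually independent resamples, and $n\le N^{\gamma'}$ for some $\gamma'<1$, every such integer program needs order $nBR$ steps. So the cost model of Ma and Wang is sharp for the resamples they use.

The closest earlier algorithm that we know is due to Droz (2018). He evaluates $n$ cyclic shifts of a random permutation by the fast Fourier transform, and bounds the resulting covariances for permutation tests by means of characters of the symmetric group. We borrow the idea of evaluating all shifts of a table at once. For the bootstrap, however, shifts of one frequency vector $f$ all have the same histogram, so their maximal correlation is one. This can be harmless for a scalar mean, but it is not harmless in general. For orthonormal observations, the squared distance from the resampled mean to the sample mean depends only on $\sum_if_i^2$. All $n$ shifts then give the same value. Our task is to let the histograms vary almost independently, while keeping both the convolution structure and the exact multinomial law.

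Other related methods have different aims. Balanced half-samples (McCarthy, 1969) and balanced bootstraps (Graham et al., 1990) remove low-order terms of the simulation error. Fast random projections (Ailon and Chazelle, 2009) preserve norms, and their rows are not bootstrap frequencies. Trapdoored matrices (Vaikuntanathan and Zamir, 2025) imitate random matrices under cryptographic assumptions. Chaibub Neto (2015) vectorizes the bootstrap of sample moments, but retains the operation count $NB$. Pitschel (2019) and Bertsimas and Sturt (2020) compute bootstrap distributions deterministically for sample means and related statistics. Lam (2022) uses very few resamples and accepts wider intervals. Our lower bounds adapt the determinant argument of Morgenstern (1973), in the volume form of Raz (2003), and the counting argument of Lupanov (1956).

Section 2 describes the methods and the cost model. Section 3 states the results and their consequences for hyperparameter selection. Section 4 discusses their limits. The longer proofs are in the Appendix.

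\section{BOOTSTRAP METHODS}

\subsection{Bag of Little Bootstraps}

Let $\mS=\{X_1,\dots,X_N\}$ be independent and identically distributed (i.i.d.) observations. When they are scalars, write $\mu$, $\sigma^2$ and $\sigma_4$ for their mean, variance and fourth central moment. Let $\Mult(m,n)$ denote the law of the count vector of $m$ independent uniform draws from $\{1,\dots,n\}$.

For $1\le r\le R$, BLB draws a subset $\mB^{(r)}=(X_1^{(r)},\dots,X_n^{(r)})$ from $\mS$ with replacement. It then generates $B$ independent vectors $f^{(r,b)}\sim\Mult(N,n)$. The target $\mathrm{SE}^2=\sigma^2/N$ is estimated by
\begin{equation}\label{eq:blb}
\SE_{\rm BLB}=\frac1{RB}\sum_{r,b}\Big(\frac1N\sum_{i=1}^nf_i^{(r,b)}X_i^{(r)}-\overline X^{(r)}\Big)^2,
\end{equation}
where $\overline X^{(r)}$ is the mean of $\mB^{(r)}$. Ma and Wang (2020) give the leading terms of $N^2\MSE(\SE_{\rm BLB})$ as
\begin{equation}\label{eq:mw}
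\frac{2\sigma^4}{RB}+\frac{\sigma_4-\sigma^4}{nR}+\frac{\sigma^4}{n^2}+\frac{\sigma_4-\sigma^4}{N}.
\end{equation}
Optimizing over $B$ and $R$ leads to \eqref{eq:old}. The TB estimator has the same form as \eqref{eq:blb}, with $R=1$, $n=N$ and $\mB^{(1)}=\mS$.

Both methods therefore rest on one task. Given $x_1,\dots,x_n$, we must compute $\sum_if_i^{(b)}x_i$ for $B$ vectors $f^{(b)}\sim\Mult(m,n)$.

\subsection{Convolution Resampling}

We next describe a new way to carry out this task, which we call convolution resampling (CR). It has one additional hyperparameter $V$, which is a power of two satisfying
\begin{equation}\label{eq:V}
V\ge\max(B,8),\qquad m\log V\le nV .
\end{equation}
Write $[V]=\{0,\dots,V-1\}$, and let $\oplus$ denote bitwise addition modulo two on $[V]$. The resamples are indexed by $b=0,\dots,B-1$. Put
\[
\ell=\log V,\qquad u=2\sqrt{m\ell},\qquad \lambda=\max(m-u,0)/n .
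\]
Let $p$ and $F=p*p$ be the Poisson mass functions with means $\lambda/2$ and $\lambda$. Let $P$ be the distribution function of $p$.

\medskip\noindent
{\it Step 1 (a table for the Poisson law).} For $r\in[V]$, define
\[
z_r=\min\{y:P(y)\ge(r+1/2)/V\}.
\]
Give each cell $(r_1,r_2)\in[V]^2$ the value $z_{r_1}+z_{r_2}$. Whenever more than $\lfloor V^2F(y)\rfloor$ cells have value $y$, mark the surplus cells, taking them in lexicographic order. Let $V^2F_0(y)$ be the number of unmarked cells with value $y$, and let $\theta$ be the fraction of cells that are marked. If $\theta>0$, then $F_1=(F-F_0)/\theta$ is a mass function.

To \emph{read} a cell means to return its value if it is unmarked, and a fresh draw from $F_1$ if it is marked. Reading a uniformly chosen cell gives exactly the law $F$. This is a table method in the style of Marsaglia (1963). The $V^2$ cells are never stored.

\medskip\noindent
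{\it Step 2 (Poisson frequencies).} Independently draw two uniform permutations $\pi_1,\pi_2$ of $[V]$, and uniform offsets $\tau_{1i},\tau_{2i}\in[V]$ for $1\le i\le n$. Let $W_i^{(b)}$ be the result of reading the cell
\begin{equation}\label{eq:cell}
\big(\pi_1(b\oplus\tau_{1i}),\ \pi_2(b\oplus\tau_{2i})\big).
\end{equation}

\medskip\noindent
{\it Step 3 (completion to size $m$).} Let $L=\lceil2u+(4\ell+1)V\rceil$. Draw one list $\xi=(\xi_1,\dots,\xi_L)$ of independent uniform indices in $\{1,\dots,n\}$, and arrange it on a circle. Put $D_b=m-\sum_iW_i^{(b)}$. If $0\le D_b\le2u$, take $D_b$ consecutive entries of $\xi$ from a fresh uniform starting position. Add their counts to $W^{(b)}$ to obtain $f^{(b)}$. Otherwise, replace $W^{(b)}$ by a fresh draw $f^{(b)}\sim\Mult(m,n)$.

\medskip
The vectors $f^{(b)}$ are only defined implicitly. Apart from the marked cells, the sums $\sum_iW_i^{(b)}x_i$ form two convolutions, which the Walsh--Hadamard transform evaluates for all $b$ at once. Step 3 needs only partial sums along one list. Adding two shifted tables in \eqref{eq:cell} is what keeps both the marked fraction and the correlations small when $\lambda$ is large.

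\subsection{Exact Schemes and Their Cost}

For the lower bounds we need a class of competitors. A \emph{program} with inputs $Y_1,\dots,Y_M$ starts from all products $kY_i$, where $k$ is an integer and
\[
|k|\le\Lambda=(N/n)\log^2N .
\]
These products are free. Each step adds or subtracts two available quantities, and $T$ denotes the number of steps. All quantities are regarded as linear forms in the inputs. A $\Mult(N,n)$ frequency exceeds $\Lambda$ with probability smaller than any power of $1/N$. Hence the usual evaluation of \eqref{eq:blb} fits this model at its usual order of cost. A larger multiplier $k$ can be obtained by doubling and adding in $O(\log|k|)$ steps.

An \emph{exact scheme} with subset size $n$ is specified by two nonrandom integers $M$ and $Q$ and by the following ingredients.
\begin{itemize}
\item[(i)] It reads $Y_1,\dots,Y_M$, drawn from $\mS$ with replacement. We also allow $(Y_1,\dots,Y_M)=\mS$ with $M=N$.
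\item[(ii)] For $1\le q\le Q$, it has a list $J_q$ of $n$ distinct indices in $\{1,\dots,M\}$, and a vector $f^{(q)}$ with marginal law $\Mult(N,n)$.
\item[(iii)] It has one program that computes, for every $q$, some nonzero real multiple of
\[
\Delta_q=\sum_{i=1}^n\big(f_i^{(q)}-N/n\big)Y_{J_q(i)} .
\]
\end{itemize}
The lists, the frequencies and the program form the \emph{design}. The design is independent of $(\mS,Y)$, but its joint law is otherwise arbitrary. In particular, subsets may overlap, and arithmetic may be shared between them. The scheme reports $\SE=(QN^2)^{-1}\sum_q\Delta_q^2$, and its cost is
\[
\beta_1E(T)+\beta_2M .
\]
BLB, TB and the subsampled double bootstrap are exact schemes. Generating the design and rescaling the outputs are free in this definition, which only strengthens a lower bound. Our running time bound for CR charges for these tasks too.

\section{THEORETICAL PROPERTIES}

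\subsection{Accuracy and Running Time}

We measure running time in the usual real-number model. Arithmetic, elementary functions, index operations and uniform random draws each have unit cost. The first theorem makes no assumption on the data.

\begin{theorem}\label{thm:cr}
There is an absolute constant $K$ such that the following hold for all $m,n,B$ and all powers of two $V$ satisfying \eqref{eq:V}.
\begin{itemize}
\item[(a)] Each CR vector $f^{(b)}$ has exactly the law $\Mult(m,n)$.
\item[(b)] For $b\ne b'$ and all real functions $\phi$ and $\psi$,
\[
\big|\cov\{\phi(f^{(b)}),\psi(f^{(b')})\}\big|\le\frac KV\,\sd\{\phi(f^{(b)})\}\,\sd\{\psi(f^{(b')})\}.
\]
\item[(c)] For any real $x_1,\dots,x_n$, the $B$ sums $\sum_if_i^{(b)}x_i$ can be computed with $O(n+V)$ memory in expected time
\[
O\Big(n+V\log V+\frac{nB}{V}\log V\Big).
\]
This includes all preparation and random number generation.
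\end{itemize}
\end{theorem}

Part (b) concerns every function of a resample, so it transfers every MSE calculation from BLB to CR. To be precise, let $\Phi$ be any function such that $\Phi(\mB^{(r)},f^{(r,b)})$ has a finite second moment. Consider the bootstrap average
\[
\widehat\eta=\frac1{RB}\sum_{r,b}\Phi(\mB^{(r)},f^{(r,b)}).
\]
Write $\widehat\eta_{\rm BLB}$ when the frequencies are independent. Write $\widehat\eta_{\rm CR}$ when they come from independent runs of CR, one for each subset.

\begin{theorem}\label{thm:mse}
Assume \eqref{eq:V} with $m=N$. Then $E(\widehat\eta_{\rm CR})=E(\widehat\eta_{\rm BLB})$. Moreover, for any nonrandom target,
\[
\big|\MSE(\widehat\eta_{\rm CR})-\MSE(\widehat\eta_{\rm BLB})\big|\le\frac{KB}{V}\,\MSE(\widehat\eta_{\rm BLB}).
\]
The same statements hold with TB in place of BLB.
\end{theorem}

\begin{proof}
Condition on $\mS$ and the subsets. By Theorem \ref{thm:cr}(a), the two conditional means agree. By Theorem \ref{thm:cr}(b), the conditional variances differ by at most $K(B-1)/V$ times the BLB one. Each MSE is the MSE of the conditional mean plus the expected conditional variance.
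\end{proof}

From now on we use the following conditions.
\begin{itemize}
\item[(C1)] $N^\gamma\le n\le N$ for a fixed $\gamma>1/2$, and $N$ is sufficiently large.
\item[(C2)] The observations are scalars from a fixed law with $\sigma^4<\sigma_4<\infty$.
\end{itemize}
The threshold for $N$ and all constants below depend only on $\gamma$ and, under (C2), on this law. Condition (C1) includes $n=N$ and the choice $n=N^{0.7}$ of Kleiner et al.\ (2014). It implies $N\log V\le nV$ for all $V\ge n/\log n$.

Two choices of $V$ are useful under (C1). For $0<\varepsilon\le1$, take the least power of two with $V\ge\max(n,B,KB/\varepsilon)$. Then the maximal correlation is at most $\varepsilon/B$, the MSE changes by a factor within $1\pm\varepsilon$, and the expected time per subset is $O\{(n+B/\varepsilon)\log(n+B/\varepsilon)\}$. If $B\le n/\log^2n$, we may instead take the least power of two with $V\ge n/\log n$. Then the MSE changes by a factor $1+O(1/\log n)$, and the expected time is $O(n)$. This is the order of the time needed to evaluate the sum once.

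\subsection{Lower Bounds}

We next ask whether a different coupling or a better program could save more.

\begin{theorem}\label{thm:low}
Assume (C1) and (C2). There is a constant $c>0$ such that every exact scheme satisfies
\[
N^2\MSE(\SE)\ge c\Big\{\frac{\log N}{E(T)}+\frac1M+\frac1N\Big\}.
\]
If a step may form any real linear combination of two available quantities, the bound holds with $\log N$ replaced by $1$.
\end{theorem}

The reason is geometric. A small MSE forces the centered frequency vectors to point in many nearly orthogonal directions. The multinomial law forces their integer multiples to be long. They therefore span a large volume, and one step of a program can at most double the largest available volume.

For mutually independent resamples, much more work is necessary.

\begin{theorem}\label{thm:ind}
Assume (C1). Consider an exact scheme with $M,Q\le N^3$, nonrandom lists $J_q$, and mutually independent vectors $f^{(q)}$. For an absolute constant $c>0$,
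\[
E(T)\ge c\,nQ\,\frac{\log(2N/n)}{\log N}.
\]
\end{theorem}

For BLB we have $Q=BR$. If $n\le N^{\gamma'}$ with $\gamma'<1$ fixed, the bound has order $nBR$. Thus, within this model, reorganizing the arithmetic cannot improve the order of the term $\beta_1nBR$. The joint law of the resamples has to change.

\subsection{Hyperparameter Selection}

Combining the upper and lower bounds gives the best order attainable under a time budget.

\begin{theorem}\label{thm:budget}
Assume (C1) and (C2). There is a constant $K_1$ with the following property. For all $\beta_1,\beta_2>0$ and all $C_{\max}\ge K_1n(\beta_1\log N+\beta_2)$,
\begin{equation}\label{eq:new}
\inf N^2\MSE(\SE)\asymp\frac{\beta_1\log N+\beta_2}{C_{\max}}+\frac1N,
\end{equation}
where the infimum is over exact schemes with subset size $n$ and cost at most $C_{\max}$. The order is attained by CR with
\[
B=n,\qquad V=2^{\lceil\log_2n\rceil},\qquad R=\Big\lfloor\frac{C_{\max}}{K_1n(\beta_1\log N+\beta_2)}\Big\rfloor .
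\]
\end{theorem}

Comparing \eqref{eq:new} with \eqref{eq:old} gives three conclusions. First, full-sample accuracy costs order $N(\beta_1\log N+\beta_2)$, against $N(\beta_1n+\beta_2)$ for the tuned BLB. Second, the optimal order does not depend on $n$ within the stated range. Larger subsets reduce the bias without making a resample more expensive in order. Third, the choice $B=n$ attains the optimal order without knowledge of the kurtosis or of $\beta_2/\beta_1$. Both enter the rule of Ma and Wang (2020), for which $B$ has order $(n\beta_2/\beta_1)^{1/2}$.

\subsection{General Parameters and Statistics}

Theorems \ref{thm:cr} and \ref{thm:mse} are not specific to the mean. Consider a statistic
\[
g\Big\{N^{-1}\sum_{i=1}^N\chi(X_i)\Big\},
\]
where $\chi$ takes values in $\mathbb R^d$ and $g$ is measurable. Apply the same run of CR to each coordinate of $\chi$. Once the $\chi(X_i^{(r)})$ are available, the $B$ replicates cost $d$ times the bound in Theorem \ref{thm:cr}(c), plus $B$ evaluations of $g$.

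This class contains correlation coefficients, least squares estimators, and eigenvalues of sample covariance matrices. It also contains the lasso at a given penalty and best subset regression, since both depend on the data through second moments. In Theorem \ref{thm:mse}, we may take $\Phi$ to be a squared deviation, a signed deviation or an indicator. These give the bootstrap estimates of the squared SE, the bias and the distribution function. No expansion of $g$ is used, so $g$ may be discontinuous. The theorem does not assert that the bootstrap is consistent for such $g$. It asserts that CR reproduces whatever MSE independent resampling has.

\section{CONCLUDING REMARKS}

For statistics computed from sums, and subsets satisfying (C1), the cost $nB$ pays for mutual independence that the MSE does not use. Giving up this independence lowers the cost per resample from order $n$ to order $\log N$ when $B=n$. For the SE of a mean, the resulting order is optimal among the exact schemes of Section 2.3.

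Several limits should be kept in mind. The constant $K$ has not been optimized and we report no timing experiments, so we make no claim about the sample size at which CR becomes faster in practice. Theorem \ref{thm:cr}(b) controls pairs of resamples, and thus gives Chebyshev bounds rather than exponential ones. Estimators such as logistic regression are not functions of finitely many sums and are not accelerated. Finally, the logarithm in Theorem \ref{thm:low} relies on the restriction on multipliers. Such restrictions can matter: a recent preprint (OpenAI, 2026) reports a discrete Fourier transform in $o(n\log n)$ operations with unrestricted coefficients. We do not determine the exact order in the unrestricted model, where our bounds differ by at most a factor $\log N$.

\appendix
\section{PROOF OF THEOREM \ref{thm:cr}}

All implied constants in this section are absolute. For a Poisson variable $Z$ with mean $\nu>0$ and for $x>0$, we use the standard bounds
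\begin{equation}\label{eq:poi}
\begin{gathered}
\Pr(Z\ge\nu+x)\le e^{-x^2/\{2(\nu+x)\}},\qquad \Pr(Z\le\nu-x)\le e^{-x^2/(2\nu)},\\
\max_y\Pr(Z=y)\le(2\nu)^{-1/2}.
\end{gathered}
\end{equation}
If $\lambda=0$, no cell is marked and $W^{(b)}=0$. We may therefore assume $\lambda>0$ in the three lemmas below. Note that $\lambda\ell\le V$ by \eqref{eq:V}.

\subsection{The Table}

Let $\tilde p$ be the mass function of $z_r$ for uniform $r$. Its distribution function is $\tilde P=\lfloor VP+1/2\rfloor/V$. Consequently,
\begin{equation}\label{eq:round}
|\tilde P-P|\le\frac1{2V},\qquad|\tilde p-p|\le\frac1V,\qquad\tilde P\le2P,\qquad1-\tilde P\le2(1-P).
\end{equation}
The last two bounds hold because a tail probability below $1/(2V)$ is rounded to zero.

Put $s=z_{V-1}-z_0+1$. Under $p$, each of the sets $\{y\le z_0\}$ and $\{y\ge z_{V-1}\}$ has probability at least $1/(2V)$. Hence \eqref{eq:poi} gives $s=O(\sqrt{\lambda\ell}+\ell)$, and
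\begin{equation}\label{eq:s}
s^2=O(V),\qquad s\max_yp(y)=O(\ell),\qquad z_{V-1}=O(\lambda+\ell).
\end{equation}
The cells take at most $2s-1$ different values.

\begin{lemma}\label{lem:theta}
The marked fraction satisfies $\theta=O(\ell/V)$.
\end{lemma}

\begin{proof}
Let $e=\tilde p-p$, so that $\tilde p*\tilde p-F=2e*p+e*e$. The function $e$ sums to zero and is positive at no more than $s$ points. Thus $\|e\|_1\le2s/V$ and $\|e*e\|_1\le4s^2/V^2$. Summation by parts and the unimodality of $p$ give
\[
|(e*p)(y)|=\Big|\sum_k(\tilde P-P)(k)\{p(y-k)-p(y-k-1)\}\Big|\le\frac{\max p}{V}.
\]
The fraction of cells that are marked and have value $y$ is at most $|(\tilde p*\tilde p-F)(y)|+V^{-2}$. Summing over the possible values yields
\[
\theta\le\frac{4s\max p}{V}+\frac{4s^2+2s}{V^2}.
\]
Now apply \eqref{eq:s}.
\end{proof}

Let $k_y(r_1,r_2)$ be the probability that reading the cell $(r_1,r_2)$ returns $y$. For independent uniform $r_1$ and $r_2$, we have $E(k_y)=F(y)$. Define
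\[
\kappa_j=\sum_y\frac{E\big[\{E(k_y\mid r_j)\}^2\big]}{F(y)}\quad(j=1,2),\qquad\kappa_{12}=\sum_y\frac{E(k_y^2)}{F(y)}.
\]
The next lemma says that one coordinate of a cell carries only a bounded amount of information about the result, however large $\lambda$ is.

\begin{lemma}\label{lem:kappa}
We have $\kappa_{12}\le2s$ and $\max(\kappa_1,\kappa_2)\le10+4s/V$.
\end{lemma}

\begin{proof}
Write $k_y=k_y^0+k_y^1$. Here $k_y^0$ is the indicator of the unmarked cells with value $y$, and $k_y^1$ equals $F_1(y)$ on marked cells and zero elsewhere. Since $\theta F_1\le F$,
\begin{equation}\label{eq:k1}
\sum_y\frac{E\{(k_y^1)^2\}}{F(y)}=\sum_y\frac{\theta F_1(y)^2}{F(y)}\le1 .
\end{equation}
The two parts of $k_y$ have disjoint supports, and $\sum_yF_0(y)/F(y)\le2s-1$. This proves the bound on $\kappa_{12}$.

Next, $E(k_y^0\mid r_1)\le\tilde p(y-z_{r_1})$, and $y-z_{r_1}=z_{r_2}$ whenever $k_y^0=1$. Therefore
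\[
E\big[\{E(k_y^0\mid r_1)\}^2\big]=E\{k_y^0\,E(k_y^0\mid r_1)\}\le E\{k_y^0\,\tilde p(z_{r_2})\}\le\frac{F_0(y)}V+E\{k_y^0\,p(z_{r_2})\}.
\]
Dividing by $F(y)$ and summing gives
\begin{equation}\label{eq:k0}
\sum_y\frac{E\big[\{E(k_y^0\mid r_1)\}^2\big]}{F(y)}\le\frac{2s}V+E\Big\{\frac{p(z_{r_2})}{F(z_{r_1}+z_{r_2})}\Big\}.
\end{equation}
Fix $z_{r_2}=k$. Because $F$ is unimodal, every upper level set of $y\mapsto1/F(y+k)$ is the complement of an interval. By \eqref{eq:round}, its probability under $\tilde p$ is at most twice its probability under $p$. Integrating over the levels, we obtain
\[
\sum_y\frac{\tilde p(y)p(k)}{F(y+k)}\le2\sum_y\frac{p(y)p(k)}{F(y+k)}=2\sum_{y\ge0}\binom{y+k}{k}2^{-(y+k)}=4 .
\]
Hence \eqref{eq:k0} is at most $4+2s/V$. Together with \eqref{eq:k1} and Jensen's inequality, this gives $\kappa_1\le2(4+2s/V)+2$. The argument for $\kappa_2$ is the same.
\end{proof}

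\subsection{The Poisson Frequencies}

Given $\pi=(\pi_1,\pi_2)$ and $b$, the cells \eqref{eq:cell} are independent and uniform over $i$. So $W^{(b)}$ has law $F^{\otimes n}$, both conditionally on $\pi$ and unconditionally.

\begin{lemma}\label{lem:W}
There is $\delta=O(1/V)$ such that, for $b\ne b'$ and all $\phi,\psi\in L^2(F^{\otimes n})$,
\[
|\cov\{\phi(W^{(b)}),\psi(W^{(b')})\}|\le\delta\,\sd\{\phi(W^{(b)})\}\,\sd\{\psi(W^{(b')})\}.
\]
\end{lemma}

\begin{proof}
Define $\iota_j(r)=\pi_j\{\pi_j^{-1}(r)\oplus b\oplus b'\}$ for $j=1,2$. These are independent uniform perfect matchings of $[V]$, that is, involutions without fixed points. Given $\pi$, the pairs $(W_i^{(b)},W_i^{(b')})$ are i.i.d.\ over $i$, with mass function
\[
G(y,y')=V^{-2}\sum_{r_1,r_2}k_y(r_1,r_2)\,k_{y'}(\iota_1r_1,\iota_2r_2).
\]
It is symmetric and has marginals $F$. Let $\mT$ be its conditional expectation operator, restricted to the mean-zero functions in $L^2(F)$. Then
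\[
\|\mT\|\le1,\qquad\|\mT\|^2\le\|\mT\|_{\rm HS}^2=\sum_{y,y'}\frac{G(y,y')^2}{F(y)F(y')}-1,
\]
where HS denotes the Hilbert--Schmidt norm.

{\it The mean of $\mT$.} For a mean-zero $h\in L^2(F)$, the function $\tilde h=\sum_yh(y)k_y$ on $[V]^2$ has mean zero and norm at most $\|h\|$. Moreover, $\langle h,\mT h'\rangle=\langle\tilde h,(\iota_1\otimes\iota_2)\tilde h'\rangle$, where $\iota_j$ acts by composition. The operator $E(\iota_j)$ fixes constants and multiplies mean-zero functions by $-1/(V-1)$. By independence,
\begin{equation}\label{eq:ET}
\|E(\mT)\|\le1/(V-1).
\end{equation}

{\it The second moment of $\mT$.} Let $\iota$ be a uniform perfect matching and let $\varphi\ge0$ be a function on $[V]^2$. A given pair belongs to $\iota$ with probability $1/(V-1)$. Two given disjoint pairs belong to it with probability $1/\{(V-1)(V-3)\}$. Expand the square below, and use $2\varphi(r,r')\varphi(r',r)\le\varphi(r,r')^2+\varphi(r',r)^2$ for terms from the same pair. This gives
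\begin{equation}\label{eq:match}
E\Big\{V^{-1}\sum_r\varphi(r,\iota r)\Big\}^2\le\alpha_0\,(\overline\varphi)^2+\alpha_1\,\overline{\varphi^2},
\end{equation}
where bars denote averages over $[V]^2$, and
\[
\alpha_0=\frac{V^2}{(V-1)(V-3)},\qquad\alpha_1=\frac2{V-1}.
\]
Apply \eqref{eq:match} to $k_y(r_1,r_2)k_{y'}(r_1',r_2')$, first in $(r_1,r_1')$ with $\iota_2$ fixed, and then in $(r_2,r_2')$. We obtain
\begin{align*}
E\{G(y,y')^2\}\le{}&\alpha_0^2F(y)^2F(y')^2+\alpha_1^2E(k_y^2)E(k_{y'}^2)\\
&+\alpha_0\alpha_1\sum_{j=1}^2E\big[\{E(k_y\mid r_j)\}^2\big]\,E\big[\{E(k_{y'}\mid r_j)\}^2\big].
\end{align*}
By Lemma \ref{lem:kappa} and \eqref{eq:s}, it follows that
\begin{equation}\label{eq:ET2}
E\|\mT\|^2\le\alpha_0^2-1+\alpha_0\alpha_1(\kappa_1^2+\kappa_2^2)+\alpha_1^2\kappa_{12}^2=O(1/V).
\end{equation}

{\it All $n$ coordinates.} We use the tensorization argument for maximal correlation (Witsenhausen, 1975), averaged over $\pi$. Let $\phi=\sum_S\phi_S$ and $\psi=\sum_S\psi_S$ be the Hoeffding decompositions under $F^{\otimes n}$, where $S\subseteq\{1,\dots,n\}$. They do not depend on $\pi$. Given $\pi$, terms with different index sets are orthogonal, because the $n$ pairs are independent. Hence
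\[
\cov\{\phi(W^{(b)}),\psi(W^{(b')})\}=\sum_{S\ne\emptyset}E\langle\phi_S,\mT^{\otimes|S|}\psi_S\rangle .
\]
For $|S|=1$, use \eqref{eq:ET}. For $|S|\ge2$, use $\|\mT\|^{|S|}\le\|\mT\|^2$ and \eqref{eq:ET2}. Each summand is then at most $\delta\|\phi_S\|\|\psi_S\|$ in absolute value, where $\delta=\max\{1/(V-1),E\|\mT\|^2\}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Parts (a) and (b)}

Condition on $D_b$ and on the starting position. If $0\le D_b\le2u$, then $W^{(b)}\sim\Mult(m-D_b,n)$. Since $D_b\le L$, Step 3 adds $D_b$ further independent uniform draws, so $f^{(b)}\sim\Mult(m,n)$. In the other case this law holds by definition. This proves (a).

For (b), write $\phi=\phi(f^{(b)})$ and $\psi=\psi(f^{(b')})$. Conditioning on the list $\xi$ gives
\begin{equation}\label{eq:split}
\cov(\phi,\psi)=E\{\cov(\phi,\psi\mid\xi)\}+\cov\{E(\phi\mid\xi),E(\psi\mid\xi)\}.
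\end{equation}
The starting positions and replacement draws are independent across resamples, and $\xi$ is independent of the $W^{(b)}$. Integrate out the former and apply Lemma \ref{lem:W} for fixed $\xi$. By the Cauchy--Schwarz inequality, the first term of \eqref{eq:split} is at most $\delta\sd(\phi)\sd(\psi)$ in absolute value.

For the second term, let $f$ and $\tilde f$ be two copies of $f^{(b)}$ that share $\xi$ and are otherwise generated independently. Then $\var\{E(\phi\mid\xi)\}=\cov\{\phi(f),\phi(\tilde f)\}$. Condition on their deficits $D,\tilde D$ and their starting positions. The two vectors are now counts of two samples of $m$ i.i.d.\ uniform draws. These samples have $o$ draws in common, where $o$ is the overlap of their arcs on the circle, and $o=0$ if either vector was replaced. The conditional means of $\phi(f)$ and $\phi(\tilde f)$ are constant.

For a symmetric function of $m$ i.i.d.\ variables, two evaluations sharing $o$ arguments have covariance at most $o/m$ times the variance (Hoeffding, 1948, Theorem 5.1). An arc of length $D$ covers each position with probability $D/L$. Therefore
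\[
E(o)\le\frac{E(D^2)}L\le\frac{u^2+m}{L}=\frac{m(4\ell+1)}{L}\le\frac mV .
\]
Thus $\var\{E(\phi\mid\xi)\}\le\var(\phi)/V$, and likewise for $\psi$. The second term of \eqref{eq:split} is at most $\sd(\phi)\sd(\psi)/V$ in absolute value. This proves (b).

\subsection{Part (c)}

{\it Preparation.} Put $y_*=2z_{V-1}+\lceil2\lambda\rceil=O(V)$. The values $z_r$, and $p(y)$ and $F(y)$ for $y\le y_*$, take time $O(V)$. The cells form at most $s^2=O(V)$ rectangles on which both $z_{r_1}$ and $z_{r_2}$ are constant. Hence $F_0$ takes time $O(V)$. By Lemma \ref{lem:theta}, the marked cells can be listed one at a time in total time $O(s^2+\theta V^2)=O(V\ell)$.

To sample from $F_1$, use an alias table (Walker, 1977) on $0,\dots,y_*$ and one extra symbol for the tail. In the tail, successive probabilities have ratio at most $1/2$, so sequential search ends in $O(1)$ expected steps. Each draw therefore has expected cost $O(1)$.

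{\it Convolutions.} Put $h_j(t)=z_{\pi_j(t)}$ and $Z_j(t)=\sum_{i:\tau_{ji}=t}x_i$. If the marks are ignored, then $\sum_iW_i^{(b)}x_i$ equals
\begin{equation}\label{eq:conv}
\sum_{j=1}^2\sum_{t\in[V]}h_j(b\oplus t)Z_j(t)=\frac1V\sum_{j=1}^2\big[H\{(Hh_j)\circ(HZ_j)\}\big](b).
\end{equation}
Here $H$ is the $V\times V$ Walsh--Hadamard matrix with entries $\pm1$, and $\circ$ is the entrywise product. One multiplication by $H$ takes $V\log_2V$ additions and subtractions. So \eqref{eq:conv} costs $O(n+V\ell)$ for all $b$ together.

{\it Marked cells.} Let $B'$ be the least power of two with $B'\ge B$. Store the indices $i$ in a hash table under the keys $(\tau_{1i}\oplus\tau_{2i},\lfloor\tau_{1i}/B'\rfloor)$. For each marked cell $(r_1,r_2)$, put $t_j=\pi_j^{-1}(r_j)$ and look up the key $(t_1\oplus t_2,\lfloor t_1/B'\rfloor)$. This returns exactly those $i$ that read the cell for some $b<B'$, and then $b=t_1\oplus\tau_{1i}$. If $b<B$, draw $W_i^{(b)}$ from $F_1$ and add the correction $(W_i^{(b)}-z_{r_1}-z_{r_2})x_i$ to the $b$th sum. The expected number of matches is $nB'\theta$. The expected time is thus $O(n+V\ell+nB\ell/V)$. Carrying out the same operations simultaneously for $x_i\equiv1$ gives all the $D_b$.

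{\it Completion.} Each arc sum is a signed combination of at most three partial sums of $x_{\xi_1},\dots,x_{\xi_L}$. Sort the arc endpoints, generate $\xi$ in one pass, and keep only the partial sums that are needed. By \eqref{eq:V}, $2u\le4\sqrt{nV}\le2(n+V)$, so this costs $O(n+V\ell)$. By \eqref{eq:poi}, a resample is replaced with probability at most $2V^{-2}$. A replacement costs $O(m)$, and $Bm/V^2\le n$.

Adding these costs gives the stated time. All stored arrays have length $O(n+V)$. \qed

\section{PROOFS OF THEOREMS \ref{thm:low}--\ref{thm:budget}}

Write $\Delta_q=a_q^\top Y$. The vector $a_q\in\mathbb R^M$ has entries $f_i^{(q)}-N/n$ on $J_q$ and zeros elsewhere. We identify a linear form with its coefficient vector. Every vector computed by a program has integer entries.

\subsection{Proof of Theorem \ref{thm:low}}

Call $q$ \emph{regular} if $\|a_q\|^2\ge N/2$ and the differences $f_i^{(q)}-f_{i'}^{(q)}$ have greatest common divisor $1$ or $2$.

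\begin{lemma}\label{lem:reg}
Under (C1), each $q$ is regular with probability at least $1/2$. If $q$ is regular, every nonzero integer vector proportional to $a_q$ has length at least $\sqrt{N/8}$.
\end{lemma}

\begin{proof}
The quantity $n\|a_q\|^2/N$ is Pearson's statistic. It has mean $n-1$ and variance $2(n-1)(1-1/N)$. So $\|a_q\|^2\ge N/2$ with probability $1-O(1/n)$.

Represent $f^{(q)}$ by $N$ independent draws. Group the $n$ categories into pairs, leaving one out if $n$ is odd. Let $k=\lceil2\log_2N\rceil$. With probability $1-O(k^2/n)$, the first $k$ draws fall in $k$ different pairs. Condition on these pairs and on all later draws. Each of the first $k$ draws then chooses its category by an independent fair coin. Changing that coin changes the difference of the two counts by $2$. Hence, for any integer $j\ge3$, all $k$ differences are divisible by $j$ with probability at most $2^{-k}\le N^{-2}$. If $a_q\ne0$, the greatest common divisor lies between $1$ and $N$. A union bound over $3\le j\le N$ proves the first statement.

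If $\rho a_q$ is a nonzero integer vector, then $\rho$ times every difference of frequencies is an integer. So is $\rho$ times their greatest common divisor. For regular $q$, this gives $|\rho|\ge1/2$ and proves the second statement.
\end{proof}

Put $A=(QN)^{-1}\sum_qa_qa_q^\top$. Then $N\SE=Y^\top AY$, the rows of $A$ sum to zero, and $E(\tr A)=1-1/n$.

{\it Reduction to a matrix norm.} Suppose that $Y$ is drawn from $\mS$ with replacement. Let $\hat\sigma^2$ and $\hat\sigma_4$ be the second and fourth central moments of $\mS$. Given $\mS$ and the design, the $Y_i$ are i.i.d., and centering them does not change $Y^\top AY$. The conditional variance of $Y^\top AY$ is therefore
\[
(\hat\sigma_4-\hat\sigma^4)\sum_iA_{ii}^2+2\hat\sigma^4\sum_{i\ne j}A_{ij}^2\ge\hat v\,\|A\|_F^2,\qquad\hat v=\min(\hat\sigma_4-\hat\sigma^4,2\hat\sigma^4),
\]
where $\|\cdot\|_F$ is the Frobenius norm. By the strong law, Fatou's lemma and (C2), $E(\hat v)$ is bounded away from zero for large $N$. The design is independent of $\mS$, so
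\begin{equation}\label{eq:frob}
N^2\MSE(\SE)\ge c\,E\|A\|_F^2 .
\end{equation}
We also have $E(Y^\top AY\mid\mS)=(1-1/n)\hat\sigma^2$ and $N\var(\hat\sigma^2)\to\sigma_4-\sigma^4$. This gives the lower bound $c/N$. The inequality $\|A\|_F^2\ge(\tr A)^2/M$ and \eqref{eq:frob} give the lower bound $c/M$. If instead $Y=\mS$, condition on the design alone. Then \eqref{eq:frob} follows with the population moments, and $1/M=1/N$.

{\it The volume that a program can reach.} Fix $k\ge1$. Let $v_t$ be the largest volume $\|w_1\wedge\dots\wedge w_k\|$ of $k$ vectors available after $t$ steps. Hadamard's inequality gives $v_0\le\Lambda^k$. A new vector is a sum or difference of two old ones. By multilinearity and the triangle inequality, $v_t\le2v_{t-1}$. Thus
\begin{equation}\label{eq:vol}
v_T\le2^T\Lambda^k .
\end{equation}

{\it The volume that a scheme needs.} Fix the design. Let $A_0$ be the part of the sum defining $A$ that comes from regular $q$. Since $\|A\|_F^2=(QN)^{-2}\sum_{q,q'}(a_q^\top a_{q'})^2$, we have $\|A_0\|_F\le\|A\|_F$. Suppose $A_0\ne0$, and set
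\[
k=\Big\lceil\frac{(\tr A_0)^2}{4\|A_0\|_F^2}\Big\rceil .
\]
Any orthogonal projection $\Pi$ of rank at most $k-1$ satisfies
\[
\tr(\Pi A_0)\le\sqrt{k-1}\,\|A_0\|_F\le\tfrac12\tr A_0 .
\]
Hence some regular $q$ has $\|a_q-\Pi a_q\|^2\ge\|a_q\|^2/2$. By Lemma \ref{lem:reg}, the multiple of $a_q$ computed by the program is at distance at least $\sqrt N/4$ from the range of $\Pi$. We choose $k$ outputs successively in this way, each time projecting on the span of those already chosen. Their volume is at least $(\sqrt N/4)^k$. By \eqref{eq:vol},
\[
T\ge k\Gamma,\qquad\Gamma=\log_2\frac{\sqrt N}{4\Lambda}\ge\log_2\frac{N^{\gamma-1/2}}{4\log^2N}\ge c\log N .
\]
It follows that $\tr A_0\le2(T/\Gamma)^{1/2}\|A\|_F$, which also holds when $A_0=0$.

Lemma \ref{lem:reg} gives $E(\tr A_0)\ge1/4$. Taking expectations and applying the Cauchy--Schwarz inequality, we find
\[
E\|A\|_F^2\ge\frac{\Gamma}{64\,E(T)} .
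\]
With \eqref{eq:frob}, this is the remaining lower bound. Averaging the three bounds proves the first assertion.

Now allow arbitrary real linear combinations. Each nonzero $a_q$ has at least two nonzero entries, so its computed multiple is the result of a step. Thus $A$ has rank at most $T$, and $\tr A\le T^{1/2}\|A\|_F$. The same use of the Cauchy--Schwarz inequality proves the second assertion. \qed

\subsection{Proof of Theorem \ref{thm:ind}}

Let $t=\lfloor nQ\log(2N/n)/(44\log N)\rfloor$. A program with at most $t$ steps has at most $t+(2\Lambda+1)M\le N^5$ available quantities. After padding to exactly $t$ steps, there are at most $(2N^{10})^tN^{5Q}$ programs with $Q$ designated outputs.

The $q$th output determines $a_q$ up to a scalar. If the output is nonzero, the frequency at one of its nonzero coordinates determines that scalar. If it is zero, then $a_q=0$. So each output is compatible with at most $N+1$ frequency vectors.

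A $\Mult(N,n)$ vector consists of $n$ independent Poisson variables with mean $N/n$, conditioned to have total $N$. By Stirling's bound, the conditioning event has probability at least $1/(3\sqrt N)$. By \eqref{eq:poi}, each frequency vector therefore has probability at most $3\sqrt N(2N/n)^{-n/2}$. Independence and a union bound give
\[
\log\Pr(T\le t)\le11t\log N+7Q\log N-\tfrac12nQ\log(2N/n)\le Q\big(7\log N-\tfrac14n\log2\big).
\]
Under (C1), this implies $\Pr(T\le t)\le1/2$. Hence $E(T)\ge(t+1)/2$. \qed

\subsection{Proof of Theorem \ref{thm:budget}}

The budget implies $E(T)\le C_{\max}/\beta_1$ and $M\le C_{\max}/\beta_2$. So the lower bound follows from Theorem \ref{thm:low}. For the upper bound, note that the stated $B$ and $V$ satisfy \eqref{eq:V} with $m=N$, by (C1).

{\it CR as a program.} We check that one subset needs $O(n\log N)$ expected steps. The vectors $Hh_j$ belong to the design, and their entries are integers of size $N^{O(1)}$. Multiplication by each entry thus takes $O(\log N)$ steps. Hence $V$ times \eqref{eq:conv} is computed for all $b$ in $O(n\log N)$ steps.

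The expected number of corrections is $nB\theta=O(n\log N)$. By \eqref{eq:s}, $2z_{V-1}\le\Lambda$ for large $N$. A correction therefore takes one step unless $W_i^{(b)}>\Lambda$. By \eqref{eq:poi}, this exception has probability at most $N^{-3}$ for each pair $(b,i)$. In a resample that is not replaced, $W_i^{(b)}\le N$, so an exception costs $O(\log N)$ steps. The program omits the corrections of replaced resamples. The partial sums and replacements in Step 3 take $O(n\log N)$ expected steps.

For each resample, multiply the total of its corrections and its arc sum by $V$, and add the result to $V$ times \eqref{eq:conv}. For a replaced resample, multiply its sum by $V$. We now have $V\sum_if_i^{(b)}x_i$. Finally, form
\[
n\Big(V\sum_if_i^{(b)}x_i\Big)-NV\sum_ix_i=nV\sum_i\big(f_i^{(b)}-N/n\big)x_i .
\]
These last operations take $O(\log N)$ steps per resample, after $\sum_ix_i$ has been computed once. Thus CR is an exact scheme. For a suitable $K_1$, its cost is at most $K_1nR(\beta_1\log N+\beta_2)\le C_{\max}$.

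{\it The MSE.} By Theorem \ref{thm:mse}, the MSE of CR is at most $1+K$ times that of BLB with the same $(n,B,R)$. We verify the order in \eqref{eq:mw} directly. Let $\hat\sigma_r^2$ and $\hat\sigma_{4,r}$ be the second and fourth central moments of $\mB^{(r)}$. Given the subsets, $N\SE_{\rm BLB}$ has mean $R^{-1}\sum_r\hat\sigma_r^2$ and variance at most $3(R^2B)^{-1}\sum_r\hat\sigma_{4,r}$. Here $E(\hat\sigma_{4,r})\le16\sigma_4$. Moreover,
\[
\frac1R\sum_r\hat\sigma_r^2-\sigma^2=\frac1{nR}\sum_{r,i}\big\{(X_i^{(r)}-\mu)^2-\sigma^2\big\}-\frac1R\sum_r\big(\overline X^{(r)}-\mu\big)^2 .
\]
Conditioning on $\mS$ shows that the first term has second moment at most $\sigma_4\{1/(nR)+1/N\}$. The second term has second moment at most $E(\overline X^{(1)}-\mu)^4=O(\sigma_4/n^2)$. Consequently,
\[
N^2\MSE(\SE_{\rm BLB})=O\Big(\frac1{RB}+\frac1{nR}+\frac1{n^2}+\frac1N\Big).
\]
We have $B=n$, $n^2\ge N$ and $nR\ge C_{\max}/\{2K_1(\beta_1\log N+\beta_2)\}$. This proves \eqref{eq:new}. \qed

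\section*{REFERENCES}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Ailon, N. and Chazelle, B. (2009). The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. {\it SIAM J. Comput.}, 39, 302--322.
\item Bertsimas, D. and Sturt, B. (2020). Computation of exact bootstrap confidence intervals: complexity and deterministic algorithms. {\it Oper. Res.}, 68, 949--964.
\item Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. {\it Statist. Sinica}, 7, 1--31.
\item Chaibub Neto, E. (2015). Speeding up non-parametric bootstrap computations for statistics based on sample moments in small/moderate sample size applications. {\it PLoS ONE}, 10, e0131333.
\item Droz, J.-M. (2018). Fast computation of p-values for the permutation test based on Pearson's correlation coefficient and other statistical tests. arXiv:1807.10046.
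\item Efron, B. (1979). Bootstrap methods: another look at the jackknife. {\it Ann. Statist.}, 7, 1--26.
\item Graham, R. L., Hinkley, D. V., John, P. W. M. and Shi, S. (1990). Balanced design of bootstrap simulations. {\it J. R. Statist. Soc. B}, 52, 185--202.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.}, 19, 293--325.
\item Kleiner, A., Talwalkar, A., Sarkar, P. and Jordan, M. I. (2014). A scalable bootstrap for massive data. {\it J. R. Statist. Soc. B}, 76, 795--816.
\item Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.
\item Lupanov, O. B. (1956). On rectifier and switching-and-rectifier schemes. {\it Dokl. Akad. Nauk SSSR}, 111, 1171--1174.
\item Ma, Y., Leng, C. and Wang, H. (2024). Optimal subsampling bootstrap for massive data. {\it J. Bus. Econom. Statist.}, 42, 174--186. arXiv:2302.07533.
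\item Ma, Y. and Wang, H. (2020). Hyperparameter selection for subsampling bootstraps. arXiv:2006.01786.
\item Marsaglia, G. (1963). Generating discrete random variables in a computer. {\it Comm. ACM}, 6, 37--38.
\item McCarthy, P. J. (1969). Pseudo-replication: half samples. {\it Rev. Int. Statist. Inst.}, 37, 239--264.
\item Morgenstern, J. (1973). Note on a lower bound on the linear complexity of the fast Fourier transform. {\it J. ACM}, 20, 305--306.
\item OpenAI (2026). An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math.
\item Pitschel, T. (2019). Deterministic bootstrapping for a class of bootstrap methods. arXiv:1903.10816.
\item Raz, R. (2003). On the complexity of matrix product. {\it SIAM J. Comput.}, 32, 1356--1369.
\item Sengupta, S., Volgushev, S. and Shao, X. (2016). A subsampled double bootstrap for massive data. {\it J. Amer. Statist. Assoc.}, 111, 1222--1232.
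\item Vaikuntanathan, V. and Zamir, O. (2025). Improving algorithmic efficiency using cryptography. arXiv preprint.
\item Walker, A. J. (1977). An efficient method for generating discrete random variables with general distributions. {\it ACM Trans. Math. Software}, 3, 253--256.
\item Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. {\it SIAM J. Appl. Math.}, 28, 100--113.
\end{list}}

\end{document}
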